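# On the best possible knots for penalized splines

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how far the convergence rates of P-splines can be improved by moving the knots. The splines have degree $p$, the penalty is on $m$th-order differences, the design is quasi-uniform, and each knot interval must contain at least $p+1$ design points. An oracle that knows the regression function, but not the responses, chooses the number of knots, their positions and the penalty parameter. Let $s=\max(2m,p+1)$. We find the exact order of the oracle's average mean squared error for every $s$ times continuously differentiable function other than a polynomial of degree at most $p$. It is $n^{-1}$ if the function has fewer than $m$ monotone pieces, and $n^{-2s/(2s+1)}$ otherwise. The second rate is attained by explicit knots that do not depend on the function. When $p<m$, no knots fixed in advance improve the known worst-case rate in the boundary region. Finally, for $p=0$, $m=1$, equally spaced data with Gaussian errors, and smooth functions with positive derivative, knots computed from the responses beat the oracle by a power of $n$.

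*Some key words:* Boundary effect; Difference penalty; Knot placement; Lower bound; Oracle risk; P-spline; Saturation.

## 1. Introduction

Consider observations $y_t=f(x_t)+\epsilon_t$ $(t=1,\ldots,n)$ at fixed points of $[0,1]$. Take knots $0=\kappa_0<\cdots<\kappa_K=1$, together with $p$ further knots at or beyond each endpoint, and let $B_1,\ldots,B_N$, where $N=K+p$, be the B-splines of degree $p$. The P-spline of Eilers & Marx (1996) is $\hat f=\sum_k\hat b_kB_k$, where $\hat b$ minimizes

$$
\frac1n\sum_{t=1}^n\Big\{y_t-\sum_{k=1}^Nb_kB_k(x_t)\Big\}^2+\lambda\sum_{k=m+1}^N(\Delta^mb_k)^2,\qquad\lambda\geqslant0, \tag{1}
$$

and $\Delta b_k=b_k-b_{k-1}$.

For small $p$ and $m$ and sufficiently many equally spaced knots, Li & Ruppert (2008) obtained squared errors of order $n^{-4m/(4m+1)}$ in the interior and $n^{-2m/(2m+1)}$ at the boundary. The number of knots plays no part in these rates. Their Theorem 5 shows, however, that the positions of the knots affect the bias. The penalty treats the coefficients as equally spaced wherever the knots are, so with knots at $\psi(k/K)$ it measures the roughness of $f\circ\psi$ instead of that of $f$. Moving the knots thus changes which functions count as smooth, and a good placement might improve the rates.

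This paper determines how much can be gained, provided that each knot interval contains at least $p+1$ design points. For smooth nonpolynomial $f$, the answer depends only on the number of monotone pieces of $f$. If there are fewer than $m$, some placement gives the parametric rate. Otherwise, when $p+1\leqslant2m$, the best rate for the average squared error is exactly Li and Ruppert's interior rate, and it is reached by crowding the knots towards the endpoints. For cubic splines with a second-order penalty, for example, the best rate is $n^{-1}$ for monotone $f$ and $n^{-8/9}$ for nonmonotone $f$.

Li and Ruppert's theory was extended to general $p$ and $m$ by Wang et al. (2011) and Xiao et al. (2012). Rates and equivalent kernels for related estimators were obtained by Claeskens et al. (2009), Schwarz & Krivobokova (2016), Xiao (2019) and Huang & Su (2021). In this work the knots are equally spaced, follow a fixed density or have bounded mesh ratio. Agarwal & Studden (1980) optimized the knot density, but without a penalty. Saturation, the failure of a rate to improve with further smoothness, is known for smoothing splines (Rice & Rosenblatt, 1983) and kernel ridge regression (Li et al., 2023). Those results fix the penalty up to a scalar. Here the penalty, including its null space, varies with $n$ and with $f$, and the mesh ratio may be unbounded. We know of no earlier lower bound for (1) that is uniform over such knots.

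## 2. The oracle risk

### 2·1. Overview

The following assumptions are made throughout. The integers $p\geqslant0$ and $m\geqslant1$ are fixed. The errors are uncorrelated, with mean zero and variances in $[\sigma_0^2,\sigma_1^2]$, where $\sigma_0>0$. The design is quasi-uniform: with $x_0=0$ and $x_n=1$, there is a constant $A$ such that

$$
(An)^{-1}\leqslant x_t-x_{t-1}\leqslant A/n\qquad(t=1,\ldots,n).
$$

The $i$th bin is $(\kappa_{i-1},\kappa_i]$. We call the knots *admissible* if every bin contains at least $p+1$ design points. For $p=0$ this only excludes empty bins. For admissible knots, (1) has a unique minimizer for every $\lambda\geqslant0$.

Write $\|g\|_n^2=n^{-1}\sum_tg(x_t)^2$. The risk and the oracle risk are

$$
R_n(f;\kappa,\lambda)=E\|\hat f-f\|_n^2,\qquad R_n^*(f)=\inf_{\kappa,\lambda}R_n(f;\kappa,\lambda).
$$

The infimum is over all nonrandom admissible knot sequences, of any length, and all nonrandom $\lambda\geqslant0$.

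Let $\nu(f)$ be the supremum of those $j$ for which there are points $z_0<\cdots<z_j$ such that the differences $f(z_i)-f(z_{i-1})$ are nonzero and alternate in sign. For continuous nonconstant $f$ this is the number of monotone pieces, possibly infinite. For constant $f$ it is zero. We write $a_n\asymp a_n'$ if $a_n/a_n'$ is eventually bounded away from zero and infinity.

**Theorem 1.** *Let $s=\max(2m,p+1)$. Suppose that $f$ has $s$ continuous derivatives on $[0,1]$ and is not a polynomial of degree at most $p$. Then*

$$
R_n^*(f)\asymp\begin{cases}n^{-1},&\nu(f)<m,\\ n^{-2s/(2s+1)},&\nu(f)\geqslant m.\end{cases}
$$

Thus no intermediate rate occurs. The main parts of this result are stated separately in Theorems 2–4, under weaker smoothness assumptions. All theorems are proved in the Appendix.

### 2·2. Upper bounds: graded knots

Given an increasing function $\psi$ with $\psi(0)=0$ and $\psi(1)=1$, let

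$$
K=\lceil n^{1/2}\rceil,\qquad\eta=(p+1)AK/n,\qquad\kappa_k=(1-\eta)\psi(k/K)+\eta k/K, \tag{2}
$$

and put the additional knots at $0$ and $1$. For large $n$ we have $\eta\leqslant1/2$, and every bin has length at least $(p+1)A/n$. These knots are therefore admissible.

**Theorem 2.** *Suppose that $f$ has $2m$ continuous derivatives on $[0,1]$. Use the knots (2), with $\psi$ the $\mathrm{Be}(4m-1,4m-1)$ distribution function, and let $\lambda=h^{2m}N^{2m-1}$ with $0<h\leqslant1$. Then, for large $n$,*

$$
R_n(f;\kappa,\lambda)\leqslant C\{h^{4m}+(nh)^{-1}\},
$$

*where $C$ does not depend on $n$ or $h$. In particular, $h=n^{-1/(4m+1)}$ gives risk $O\{n^{-4m/(4m+1)}\}$.*

No boundary conditions are imposed on $f$, and the degree may be zero. With many equally spaced knots, by contrast, the bias is in general of order $h^m$ on boundary strips of width $h$, and these strips dominate the average squared bias. Oehlert (1992) dealt with the same problem for smoothing splines by weighting the penalty. Here the penalty is unchanged, and the grading makes $f\circ\psi$ flat at both ends. This device is familiar from periodizing substitutions in numerical integration (Sloan & Joe, 1994).

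### 2·3. Upper bounds: functions with few monotone pieces

**Theorem 3.** *Suppose that $f$ is Lipschitz continuous and $\nu(f)<m$. Then there is a function $\psi$, depending only on $f$, such that the knots (2) and $\lambda=N^{2m-1}$ give $R_n(f;\kappa,\lambda)=O(n^{-1})$.*

By a theorem of Davis (1957), such an $f$ becomes a polynomial of degree less than $m$ after a monotone change of variable. It can therefore be moved, up to a small error, into the null space of the penalty. Li & Cao (2022) pointed out that this null space depends on the knots, and modified the penalty to remove the dependence.

### 2·4. The lower bound

**Theorem 4.** *Suppose that $f$ has $p+1$ continuous derivatives on $[0,1]$, is not a polynomial of degree at most $p$, and has $\nu(f)\geqslant m$. Let $s=\max(2m,p+1)$. There is a constant $c>0$ such that, for all large $n$, all nonrandom admissible knots and all $\lambda\geqslant0$,*

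$$
R_n(f;\kappa,\lambda)\geqslant cn^{-2s/(2s+1)}. \tag{3}
$$

*If the errors are jointly Gaussian, then also*

$$
\mathrm{pr}\big\{\|\hat f-f\|_n^2\leqslant cn^{-2s/(2s+1)}\big\}\leqslant\exp\big\{-cn^{1/(2s+1)}\big\}. \tag{4}
$$

These bounds hold for each individual $f$, however smooth. With Gaussian errors, (4) and a union bound extend the conclusion to any rule, such as crossvalidation, that selects $(\kappa,\lambda)$ from a nonrandom list of at most $\exp\{cn^{1/(2s+1)}/2\}$ admissible candidates. The loss of the selected estimator exceeds $cn^{-2s/(2s+1)}$ with probability tending to one.

There need not be an equivalent kernel for general knots, so the proof works directly with the coefficients. Small bias forces the penalty term of the expected fit to be small. It also forces the coefficients to oscillate as $f$ does, which prevents them from being close to a polynomial of degree less than $m$ in the index. An interpolation inequality then controls their first differences. From this we construct many bumps that are only lightly penalized, and each bump contributes to the variance.

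Some restriction on the bins is necessary.

*Example 1.* Let $p=0$, $m=2$ and $f(x)=4x(1-x)$, so that $R_n^*(f)\asymp n^{-8/9}$. Put $G=\lceil n^{1/2}\rceil$ and $L=G^3$. Place knots wherever $Gf(x)$ is an integer, giving $2G$ bins, and insert $L$ empty bins immediately to the right of $1/2$. Define coefficients by

$$
a_k=a_{2G+L+1-k}=\frac kG\quad(1\leqslant k\leqslant G),\qquad a_{G+j}=1+\frac{j(L+1-j)}{G(L+2)}\quad(1\leqslant j\leqslant L).
$$

The corresponding spline is within $1/G$ of $f$ at every design point, and $\sum(\Delta^2a_k)^2=4/\{G^2(L+2)\}$. Take $\lambda=G^3$. Evaluating the noiseless version of (1) at $a$ shows that the average squared bias is at most $5/n$. The proof of Proposition A2, applied separately to the first $G$ and the last $G$ coefficients, shows that the smoother matrix has bounded trace. The risk is therefore $O(n^{-1})$. The empty bins allow the coefficients to turn round at almost no cost.

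## 3. Estimation at the boundary

Theorem 2 removes the effect of the boundary from the rate of the average error. The next result shows that the effect persists in the boundary region itself.

**Theorem 5.** *Let $r=\max(m,p+1)$ and $\mathcal T=\{t:x_t\leqslant n^{-1/(2r+1)}\}$. There is a constant $c>0$ such that, for all large $n$, all nonrandom admissible knots and all $\lambda\geqslant0$,*

$$
\max_{f\in\{1,x,\ldots,x^r\}}\ \frac1{|\mathcal T|}\sum_{t\in\mathcal T}E\{\hat f(x_t)-f(x_t)\}^2\geqslant cn^{-2r/(2r+1)}.
$$

*The same bound holds for every penalty $\sum_k\lambda_k(\Delta^mb_k)^2$ with nonrandom $\lambda_k\geqslant0$.*

When $p<m$, this is the boundary rate found for equally spaced knots by Li & Ruppert (2008, Theorem 3) and Xiao et al. (2012, Theorem 3·2). Neither the knots nor a spatially varying penalty can improve it uniformly in $f$. The proof rests on the low rank of the off-diagonal blocks of the inverse of a band matrix, a property that goes back to Asplund (1959).

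## 4. Knots computed from the responses

The oracle of §2 knows $f$ but does not see the errors. A rule that sees the responses, and is not confined to a short list of candidates, can do better.

**Theorem 6.** *Let $p=0$, $m=1$ and $x_t=t/n$, and let the errors be independent $N(0,\sigma^2)$. For each integer $q\geqslant3$ there is a rule that computes admissible knots and $\lambda$ from the responses and satisfies*

$$
\|\hat f-f\|_n^2=O_p\{n^{-2q/(2q+1)}\log n\}
$$

*for every $f$ that has $q$ continuous derivatives and $f'>0$ on $[0,1]$.*

For these functions $R_n^*(f)\asymp n^{-4/5}$, so the gain is a power of $n$. The rule chooses the knots so that the P-spline nearly reproduces a pilot estimator. Ruppert & Cline (1994) used estimated transformations in a related way to raise the order of kernel density estimators. The rule has no practical advantage over its pilot. Its purpose is to show that Theorem 4 cannot be extended to all data-dependent knots.

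## 5. Concluding remarks

### 5·1. Other penalties

Theorems 2, 3 and 6 exploit the fact that the differences in (1) ignore the spacing of the knots. We make no corresponding claims for derivative penalties. Theorem 5 is less specific. Its proof applies, for any fixed $r\geqslant p+1$, to every nonnegative definite penalty matrix whose $(j,k)$th entry vanishes when $|j-k|>r$.

### 5·2. Open questions

We have found the order of $R_n^*(f)$ but not its constant, and we have not studied the graded knots in finite samples. For $p\geqslant1$, we do not know whether one design point per bin is enough for Theorem 4. We also do not know whether Theorem 6 has an analogue when $\nu(f)\geqslant m\geqslant2$.

## Appendix

### *Technical details*

The letters $c$ and $C$ denote positive constants whose values may change. They may depend on $f,p,m,A,\sigma_0$ and $\sigma_1$, but not on $n$, the knots or $\lambda$. The same is true of the threshold implied by 'large $n$'. Functions are identified with their vectors of values at the design points. The inner product of $\|\cdot\|_n$ is $\langle\cdot,\cdot\rangle_n$, and the Euclidean norm is $|\cdot|$.

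Let $X$ have entries $B_k(x_t)$, let $D$ be the matrix of $m$th differences, and put

$$
\Omega=X'X+n\lambda D'D,\qquad S=X\Omega^{-1}X'.
$$

The vector of fitted values is $Sy$. For any vector $v$ we have $Sv=Xb$, where $b$ is characterized by

$$
\langle v-Xb,Xd\rangle_n=\lambda(Db)'Dd\quad\text{for all }d. \tag{A1}
$$

The matrix $S$ is symmetric, with eigenvalues in $[0,1]$. Its nonzero eigenvalues are given by the min–max principle applied to the quotient

$$
\|Xd\|_n^2\big/\big(\|Xd\|_n^2+\lambda|Dd|^2\big). \tag{A2}
$$

Also,

$$
\sigma_0^2\,\mathrm{tr}(S^2)/n\leqslant R_n(f;\kappa,\lambda)-\|f-Sf\|_n^2\leqslant\sigma_1^2\,\mathrm{tr}(S)/n. \tag{A3}
$$

We use three standard properties of B-splines (de Boor, 2001, Chs IX and XI).

(B1) They are nonnegative and sum to one on $(0,1]$. The support of $B_k$ is $[\kappa_{k-p-1},\kappa_k]$. On bin $i$, only $B_i,\ldots,B_{i+p}$ can be nonzero, and we call these indices *active* there.

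(B2) If the support of $B_k$ lies in $[0,1]$, then $|d_k|$ is at most a constant depending only on $p$ times the supremum of $|\sum_jd_jB_j|$ over the bins in that support.

(B3) When a knot is inserted, the new coefficients of a spline are values, taken in order, of the broken line through the old coefficients. At a knot of multiplicity $p\geqslant1$, the value of the spline is one of its coefficients.

Fix an infinitely differentiable nondecreasing function $H$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Proposition A1.** *Fix $j\geqslant0$. If an interval $I\subset[0,1]$ of length $|I|$ contains at least $j+1$ design points, then every polynomial $P$ of degree at most $j$ satisfies*

$$
|I|\sup_IP^2\leqslant Cn^{-1}\sum_{x_t\in I}P(x_t)^2,\qquad\sup_I|P|\leqslant C\max_{x_t\in I}|P(x_t)|.
$$

*Proof.* Let $I$ contain $n_I$ design points and put $l=\lfloor n_I/(j+1)\rfloor$. Since $|I|\leqslant A(n_I+1)/n$, we have $l\geqslant cn|I|$. By taking every $l$th design point, form $l$ disjoint sets of $j+1$ points. Within each set the points are at least $l/(An)\geqslant c|I|$ apart. Lagrange's formula bounds $\sup_IP^2$ by $C$ times the sum of $P^2$ over any one set. This gives the second inequality, and summing over the sets gives the first. □

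The next proof uses a partition in the manner of Birman & Solomyak (1967).

**Proposition A2.** *If $\lambda=h^{2m}N^{2m-1}$ with $h>0$, then $\mathrm{tr}(S)\leqslant C(1+h^{-1})$, whatever the knots.*

*Proof.* Put $\mu_k=N^{-1}+n^{-1}\sum_tB_k(x_t)$. Then $\sum\mu_k=2$, and $\|Xd\|_n^2\leqslant\sum\mu_kd_k^2$ by Jensen's inequality.

Fix an integer $j\geqslant1$. Mark the index $1$ and every $k$ at which $\lfloor j\sum_{i\leqslant k}\mu_i\rfloor$ increases. There are at most $2j+1$ marks. Each run of unmarked indices has total weight less than $1/j$, and hence length less than $N/j$.

Suppose that $d$ vanishes at each marked index and at the next $m-1$ indices. Summing $m$ times and applying the Cauchy–Schwarz inequality gives, on each run,

$$
\max d_k^2\leqslant(N/j)^{2m-1}\sum(\Delta^md_k)^2,
$$

where the sum is over the indices $k>m$ in that run. Hence

$$
\|Xd\|_n^2\leqslant j^{-2m}N^{2m-1}|Dd|^2=(hj)^{-2m}\lambda|Dd|^2.
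$$

By (A2), at most $m(2j+1)$ eigenvalues of $S$ exceed $(hj)^{-2m}$. Therefore

$$
\mathrm{tr}(S)\leqslant3m+2m\sum_{j\geqslant1}\min\{1,(hj)^{-2m}\}\leqslant C(1+h^{-1}).\qquad\square
$$

*Proof of Theorem 2.* Regard $\psi$ as a distribution function on the real line and put $F=f\circ\psi$. Then $F$ has $2m$ continuous derivatives and is constant on each side of $[0,1]$. For $1\leqslant j\leqslant2m$ and $0\leqslant u\leqslant1$, we have $|\psi^{(j)}(u)|\leqslant C\min(u,1-u)^{2m-1}$. By the chain rule, $F^{(2m)}$ satisfies the same bound.

For all integers $k$, let $u_k=(k-m)/(N-2m+1)$ and $a_k=F(u_k)$, and put $a=(a_1,\ldots,a_N)'$. If $k$ is active at $x$, then $|x-\psi(u_k)|\leqslant C(K^{-1}+\eta)$. Thus

$$
\|f-Xa\|_n\leqslant Cn^{-1/2}. \tag{A4}
$$

Since $\Delta^ma_k=0$ for $k\leqslant m$ and for $k>N$, we have $(D'Da)_k=(-1)^m\Delta^{2m}a_{k+m}$ for every $k=1,\ldots,N$. With $\omega_k=\min(k,N+1-k)/K$, it follows that

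$$
|(D'Da)_k|\leqslant CK^{-2m}\omega_k^{2m-1}.
$$

Bin $i$ has length at least

$$
\tfrac12[\psi(i/K)-\psi\{(i-1)/K\}]\geqslant cK^{-1}\{\min(i,K+1-i)/K\}^{4m-2}.
$$

Every bin in the support of $B_k$ therefore has length at least $cK^{-1}\omega_k^{4m-2}$. Each bin lies in $p+1$ supports, so (B2) and Proposition A1 give

$$
K^{-1}\sum_k\omega_k^{4m-2}d_k^2\leqslant C\|Xd\|_n^2\quad\text{for all }d.
$$

By the Cauchy–Schwarz inequality,

$$
\lambda|(Da)'Dd|\leqslant C\lambda K^{1-2m}\|Xd\|_n\leqslant Ch^{2m}\|Xd\|_n.
$$

Now write $SXa=Xb$ and take $d=a-b$. By (A1),

$$
\|Xd\|_n^2=\lambda(Da)'Dd-\lambda|Dd|^2\leqslant Ch^{2m}\|Xd\|_n.
$$

Hence $\|(I-S)Xa\|_n\leqslant Ch^{2m}$. With (A4), this gives $\|f-Sf\|_n\leqslant C(h^{2m}+n^{-1/2})$. The result follows from (A3) and Proposition A2. □

*Proof of Theorem 3.* For constant $f$ there is no bias, and any $\psi$ will do. Otherwise put $\nu=\nu(f)$, and let $0=z_0<\cdots<z_\nu=1$ delimit the monotone pieces.

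Davis (1957) proved that, if the successive differences of $v_1,\ldots,v_{\nu-1}$ are nonzero and alternate in sign, then some real polynomial of degree $\nu$ has $\nu-1$ distinct real critical points at which it takes these values in order. Apply this with $v_i=f(z_i)$; for $\nu\leqslant2$ use a linear or quadratic polynomial of the appropriate orientation. The two outer branches are unbounded, so they attain $f(0)$ and $f(1)$. After an affine change of variable, we obtain a polynomial $P$ of degree $\nu$ and points $0=u_0<\cdots<u_\nu=1$ such that $P(u_i)=f(z_i)$ and $P$ is strictly monotone on each $[u_{i-1},u_i]$.

Inverting $P$ on each piece gives $f=P\circ T$, where $T$ is continuous, nondecreasing and maps $[0,1]$ onto itself. Let $\psi$ be a right inverse of $T$ with $\psi(0)=0$ and $\psi(1)=1$.

Put $a_k=P(k/K)$. Since $\nu<m$, we have $Da=0$, and so $SXa=Xa$. Each $x$ in bin $i$ is within $\eta$ of a point $x'$ with $(i-1)/K\leqslant T(x')\leqslant i/K$. Thus $|f(x)-a_k|\leqslant C(\eta+K^{-1})$ for every active $k$, and

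$$
\|f-Sf\|_n\leqslant\|f-Xa\|_n\leqslant Cn^{-1/2}.
$$

Now use (A3) and Proposition A2 with $h=1$. □

Two further propositions are needed for Theorem 4.

**Proposition A3.** *For $N>m$ and $b\in\mathbb R^N$, there is a smooth function $\beta$ on $[1,N]$ such that*

$$
\beta(k)=b_k,\qquad\sup|\beta|\leqslant C\max_k|b_k|,\qquad\int\{\beta^{(m)}\}^2\leqslant C|Db|^2.
$$

*Proof.* For $k\leqslant N-m+1$, let $P_k$ be the polynomial of degree less than $m$ that interpolates $b$ at $k,\ldots,k+m-1$. For larger $k$, put $P_k=P_{N-m+1}$. On $[k,k+1]$ define

$$
\beta(u)=P_k(u)+H(u-k)\{P_{k+1}(u)-P_k(u)\}.
$$

The pieces join smoothly, and the first two assertions are immediate. For $k\leqslant N-m$, the polynomial $P_{k+1}-P_k$ vanishes at $k+1,\ldots,k+m-1$ and equals $\Delta^mb_{k+m}$ at $k+m$. Hence $|\beta^{(m)}|\leqslant C|\Delta^mb_{k+m}|$ on $[k,k+1]$. On the remaining intervals $\beta^{(m)}=0$. □

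**Proposition A4.** *Let $f$ be as in Theorem 4 and put $J=\lceil n^{1/(2s+1)}\rceil$. There are constants $\delta,c>0$ such that, for large $n$, all admissible knots and all $\lambda\geqslant0$, either $\|f-Sf\|_n>\delta J^{-s}$, or at least $J/4$ eigenvalues of $S$ are at least $c$.*

*Proof.* Suppose that $\zeta=\|f-Sf\|_n\leqslant\delta J^{-s}$. The constant $\delta\leqslant1$ is restricted in Steps 1 and 3. Write $Sf=Xb$, $g=\sum b_kB_k$ and $\Pi=|Db|^2$. Taking $d=b$ in (A1) gives

$$
\lambda\Pi=\langle f-Sf,Sf\rangle_n\leqslant\zeta\|f\|_n\leqslant CJ^{-2m}. \tag{A5}
$$

*Step 1: the coefficients rise across many disjoint ranges of indices.* Since $f^{(p+1)}$ is not identically zero, there is an interval on which both $f^{(p+1)}$ and $f'$ are bounded away from zero. Changing the sign of $f$ if necessary, assume that $f'\geqslant\gamma>0$ there. Divide this interval equally into $J$ groups, each group into five blocks, and each block into $2p+3$ open cells. The cells have a common length $\tau\asymp J^{-1}$, and each contains at least $cn\tau$ design points.

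Call a cell *good* if it contains a knot and also a design point at which $|g-f|\leqslant\gamma\tau/2$. A cell with no such design point contributes at least $c\tau^3$ to $\zeta^2$.

On a cell with no knot, $g$ is a polynomial of degree at most $p$. As in Proposition A1, form at least $cn\tau$ disjoint sets of $p+2$ design points in the cell, with spacings at least $c\tau$ within each set. On each set, the divided difference of $f-g$ of order $p+1$ is a value of $f^{(p+1)}/(p+1)!$, and so is bounded away from zero. Hence $|f-g|\geqslant c\tau^{p+1}$ at some point of each set, and the cell contributes at least $c\tau^{2p+3}$ to $\zeta^2$.

Every cell that is not good thus contributes at least $cJ^{-2s-1}$, so there are at most $C\delta^2J$ such cells. If $\delta$ is small enough, at least $J/2$ groups consist entirely of good cells. Call these groups good.

In a good group, each block has at least $p+1$ knots on each side of its middle cell. The B-splines active in that cell therefore have their supports inside the block. Consequently, the sets of indices active in different middle cells are disjoint and are ordered as the blocks are. In particular, $N\geqslant J$.

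Let $z_1,\ldots,z_5$ be design points in the five middle cells of a good group at which $|g-f|\leqslant\gamma\tau/2$. Consecutive points are at least $2\tau$ apart, so $g(z_2)-g(z_1)$ and $g(z_5)-g(z_4)$ are both at least $\gamma\tau$. Each $g(z_i)$ is a convex combination of active coefficients. There are therefore indices $k_1<k_2<k_4<k_5$, with $k_i$ active at $z_i$, such that

$$
b_{k_2}-b_{k_1}\geqslant\gamma\tau,\qquad b_{k_5}-b_{k_4}\geqslant\gamma\tau. \tag{A6}
$$

For the $j$th good group put

$$
w_j=(k_2-k_1)^{1-2m}+(k_5-k_4)^{1-2m}.
$$

Steps 2–4 will show that

$$
\sum_jw_j\leqslant CJ^{2m}\Pi. \tag{A7}
$$

Let $\beta$ be the interpolant of $b$ from Proposition A3.

*Step 2: $\Pi\geqslant cN^{1-2m}$.* Since $\nu(f)\geqslant m$, there are $\gamma_0>0$ and $m+1$ disjoint open intervals in $(0,1)$ with the following property: if one point is taken from each, the successive differences of $f$ alternate in sign and have modulus at least $3\gamma_0$. Since $\zeta\leqslant J^{-s}$, for large $n$ each interval contains a design point at which $|g-f|\leqslant\gamma_0$.

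Say that a function or sequence *alternates* if it has $m+1$ values, taken in order, whose successive differences alternate in sign and have modulus at least $\gamma_0$. We have shown that $g$ alternates, and we claim that $b$ does too.

This is clear if $p=0$. Otherwise, insert the $m+1$ points as knots until each has multiplicity $p$. By (B3), the resulting coefficients alternate. Now, if a broken line alternates, then so does its sequence of vertices. To see this, slide each of the $m+1$ points to an end of its segment, moving the high points uphill and the low points downhill. This preserves their order and does not reduce the moduli of the differences. Undoing the insertions one at a time and using (B3) proves the claim.

Consider the divided differences of $\beta$ on consecutive subsets of the $m+1$ indices so obtained. By induction on $i$, those of order $i\geqslant1$ alternate in sign and have modulus at least $\gamma_0N^{-i}$. The two of order $m-1$ therefore differ by at least $\gamma_0N^{1-m}$, and this is also true when $m=1$. By the mean value theorem for divided differences, two values of $\beta^{(m-1)}$ differ by at least this amount. The Cauchy–Schwarz inequality gives $\int\{\beta^{(m)}\}^2\geqslant\gamma_0^2N^{1-2m}$, and so

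$$
\Pi\geqslant cN^{1-2m}. \tag{A8}
$$

*Step 3: reduction to bounded coefficients.* If $\Pi\geqslant J^{1-2m}$, then (A7) holds because $\sum w_j\leqslant2J$. Assume therefore that $\Pi<J^{1-2m}$. We show that $\max|b_k|\leqslant C$.

At most $n\zeta^2\leqslant\delta^2J$ design points have $|g-f|>1$. On any bin containing none of them, $\sup|g|\leqslant C$, by admissibility and Proposition A1. At most $2p$ B-splines have supports extending outside $[0,1]$. By (B2), the bound $|b_k|\leqslant C$ thus holds with at most $(p+1)\delta^2J+2p$ exceptions. Require $(p+1)\delta^2\leqslant1/(4m)$. For large $n$, the number of exceptions is then less than $L=\lfloor J/(2m)\rfloor$.

Since $N\geqslant J$, any given index lies in a window of $2mL$ consecutive indices. Split this window into $2m$ strings of length $L$, and choose a nonexceptional index from every second string. These $m$ indices are at least $L$ apart. The polynomial $P$ of degree less than $m$ that interpolates $\beta$ at them is therefore bounded by $C$ on the window.

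As $\beta-P$ has $m$ zeros in the window, each of its derivatives of order less than $m$ vanishes somewhere there. Repeated integration and the Cauchy–Schwarz inequality give, on the window,

$$
|\beta-P|\leqslant J^{m-1/2}\Big[\int\{\beta^{(m)}\}^2\Big]^{1/2}\leqslant C(J^{2m-1}\Pi)^{1/2}\leqslant C.
$$

Hence $\max|b_k|\leqslant C$, and so $\sup|\beta|\leqslant C$.

*Step 4: proof of (A7).* The Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that, for smooth $u$ on $[0,1]$,

$$
\|u'\|_{L_{2m}}\leqslant C\|u^{(m)}\|_{L_2}^{1/m}\|u\|_{L_\infty}^{1-1/m}+C\|u\|_{L_\infty}.
$$

Rescale this to $[1,N]$. By Step 3, Proposition A3 and (A8),

$$
\int_1^N|\beta'|^{2m}\leqslant C(\Pi+N^{1-2m})\leqslant C\Pi.
$$

By (A6) and Hölder's inequality, the intervals $[k_1,k_2]$ and $[k_4,k_5]$ of the $j$th good group together contribute at least $(\gamma\tau)^{2m}w_j$ to this integral. All these intervals are disjoint, so (A7) follows.

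*Step 5: many lightly penalized bumps.* By (A5) and (A7), $\lambda\sum w_j\leqslant C$. There are at least $J/2$ good groups, so at least $J/4$ of them satisfy $\lambda w_j\leqslant C/J$, with a larger $C$. For each of these groups define

$$
d_k^{(j)}=H\Big(\frac{k-k_1}{k_2-k_1}\Big)-H\Big(\frac{k-k_4}{k_5-k_4}\Big).
$$

For an integer $l\geqslant1$, the sequence $H(k/l)$ has at most $l+m$ nonzero $m$th differences, each of modulus at most $Cl^{-m}$. Hence $|Dd^{(j)}|^2\leqslant Cw_j$.

The vectors $d^{(j)}$ have disjoint supports, so any one $m$th difference involves at most $m+1$ of them. For $d=\sum\alpha_jd^{(j)}$ it follows that

$$
\lambda|Dd|^2\leqslant C|\alpha|^2/J.
$$

On the middle cell of the third block of group $j$, all active indices lie between $k_2$ and $k_4$, so $\sum_kd_kB_k=\alpha_j$ there. Thus

$$
\|Xd\|_n^2\geqslant c|\alpha|^2/J.
$$

The quotient (A2) is therefore at least $c$ on a subspace of dimension at least $J/4$. □

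*Proof of Theorem 4.* Both $J^{-2s}$ and $J/n$ are of exact order $n^{-2s/(2s+1)}$. Hence (3) follows from (A3) and Proposition A4.

For (4), suppose first that $\zeta=\|f-Sf\|_n>\delta J^{-s}$, and put $v=(Sf-f)/\zeta$. Then

$$
\|\hat f-f\|_n\geqslant\zeta+\langle S\epsilon,v\rangle_n.
$$

The last term is centred Gaussian with variance at most $\sigma_1^2/n$. Therefore

$$
\mathrm{pr}(\|\hat f-f\|_n\leqslant\zeta/2)\leqslant\exp\{-n\zeta^2/(8\sigma_1^2)\}\leqslant\exp(-cJ).
$$

In the other case, let the columns of $U$ be $l=\lceil J/4\rceil$ orthonormal eigenvectors of $S$ with eigenvalues at least $c$. The Gaussian vector $U'(Sy-f)$ has covariance matrix at least $c^2\sigma_0^2I$, so its density is at most $C^l$. A ball of squared radius $\theta l$ in $\mathbb R^l$ has volume at most $(2\pi e\theta)^{l/2}$. For a small enough constant $\theta>0$, it follows that

$$
\mathrm{pr}(\|\hat f-f\|_n^2\leqslant\theta l/n)\leqslant e^{-l}.\qquad\square
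$$

*Proof of Theorem 1.* Since $S$ reproduces constants, $\mathrm{tr}(S^2)\geqslant1$, and so $R_n^*(f)\geqslant\sigma_0^2/n$. With Theorem 3, this settles the case $\nu(f)<m$.

If $\nu(f)\geqslant m$, the lower bound is (3). For $s=2m$, the upper bound is Theorem 2. For $s=p+1$, take $\lambda=0$ and $K\asymp n^{1/(2s+1)}$ equally spaced knots. Then $S$ is an orthogonal projection of rank $K+p$, and $f$ is within $CK^{-s}$ of the spline space in the uniform norm (de Boor, 2001, Ch. XII). By (A3), the risk is at most $C(K^{-2s}+K/n)$. □

*Proof of Theorem 5.* Put $\tau=n^{-1/(2r+1)}$ and let $\tau$ lie in bin $i$. Partition vectors and $S$, with subscript 1 for $\mathcal T$ and subscript 2 for its complement. For either form of the penalty, $\Omega$ is positive definite and $\Omega_{jk}=0$ when $|j-k|>r$.

Suppose that $v_1=0$ and $\Omega b=X'v$. The first $i-1$ entries of $X'v$ vanish, and the leading block of $\Omega$ of order $i-1$ is invertible. The first $i-1$ equations therefore express $b_1,\ldots,b_{i-1}$ as fixed linear functions of $b_i,\ldots,b_{i+r-1}$, where indices above $N$ are omitted. The fitted values on $\mathcal T$ involve only $b_1,\ldots,b_{i+p}$, and $p\leqslant r-1$. Hence $S_{12}$ has rank at most $r$.

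We can therefore choose $\alpha\in\mathbb R^{r+1}$ with $|\alpha|=1$ such that the polynomial

$$
f(x)=\tau^r\sum_{j=0}^r\alpha_j(x/\tau)^j
$$

satisfies $f_1'S_{12}=0$, where the prime denotes transposition. Then $f_1'(Sf)_1=f_1'S_{11}f_1$. Proposition A1 and the equivalence of norms on polynomials of degree at most $r$ give $|f_1|^2\geqslant c|\mathcal T|\tau^{2r}$.

If $f_1'S_{11}f_1\leqslant|f_1|^2/2$, then $|f_1-(Sf)_1|\geqslant|f_1|/2$, and the average squared bias on $\mathcal T$ is at least $c\tau^{2r}$. The bias is linear in $f$, and the coefficients of $f$ are at most one in modulus. One of the monomials $1,x,\ldots,x^r$ therefore satisfies the same bound with a smaller $c$.

Otherwise, $S_{11}$ has an eigenvalue exceeding $1/2$. Then, for every regression function,

$$
\sum_{t\in\mathcal T}\mathrm{var}\{\hat f(x_t)\}\geqslant\sigma_0^2\,\mathrm{tr}(S_{11}^2)\geqslant\sigma_0^2/4.
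$$

Since $|\mathcal T|\leqslant An\tau=A\tau^{-2r}$, the result follows in this case too. □

*Proof of Theorem 6.* Put $\rho=n^{-q/(2q+1)}$. Let $\tilde f$ be the least-squares spline of degree $q-1$ with $J=\lceil n^{1/(2q+1)}\rceil$ equal bins. This spline space contains a function $f_0$ with $\sup|f_0-f|=O(J^{-q})$ and $\sup|f_0'-f'|=O(J^{1-q})$ (de Boor, 2001, Ch. XII). Hence $\|\tilde f-f\|_n=O_p(\rho)$. Proposition A1 and Markov's inequality for polynomials give

$$
\sup|\tilde f'-f_0'|\leqslant CJ^{3/2}\|\tilde f-f_0\|_n=o_p(1).
$$

Thus $M=\sup|\tilde f'|=O_p(1)$, and $\inf\tilde f'>0$ with probability tending to one. We define the rule on this event, and use a single bin otherwise.

For $0\leqslant t\leqslant n$, let

$$
W_t=n^{-1}\sum_{1\leqslant i\leqslant t}\{\tilde f(x_i)-y_i\},\qquad\omega_t=\{\min(t,n-t)/n\}^{1/2}.
$$

The residuals sum to zero, so $W_0=W_n=0$, and $-W_t$ is the corresponding sum over $i>t$. Use whichever sum is shorter. The Cauchy–Schwarz inequality for $\tilde f-f$ and a Gaussian union bound for the partial sums of the errors give

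$$
\Gamma=\rho+\max_{0<t<n}|W_t|/\omega_t\leqslant\rho+\|\tilde f-f\|_n+O_p\{(n^{-1}\log n)^{1/2}\}=O_p(\rho).
$$

Put $Z_t=W_t+2\Gamma\omega_t$ and $\lambda=\Gamma n^{1/2}/M$. Then $Z_0=Z_n=0$, and

$$
M/n\leqslant Z_t/\lambda\leqslant3Mn^{-1/2}\qquad(0<t<n). \tag{A9}
$$

Starting from $t_0=0$ and $a_1=\tilde f(x_1)$, define recursively

$$
t_k=\max\{t:\tilde f(x_t)\leqslant a_k\},\qquad a_{k+1}=a_k+Z_{t_k}/\lambda,
$$

and stop at the first $K$ for which $t_K=n$. Let $\kappa_k=x_{t_k}$. The first inequality in (A9) gives $t_{k+1}>t_k$, so the knots are admissible. At design points in bin $k+1$ we have $a_k<\tilde f(x_t)\leqslant a_{k+1}$. The second inequality therefore gives $\|Xa-\tilde f\|_n\leqslant3Mn^{-1/2}$.

Define $y_t^*=(Xa)_t-n(Z_t-Z_{t-1})$. For every $d$, summation by parts gives

$$
\langle y^*-Xa,Xd\rangle_n=\sum_{k=1}^{K-1}Z_{t_k}(d_{k+1}-d_k)=\lambda(Da)'Dd.
$$

By (A1), $Sy^*=Xa$. Moreover,

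$$
y_t^*-y_t=(Xa)_t-\tilde f(x_t)-2\Gamma n(\omega_t-\omega_{t-1}),
$$

and $n\sum_t(\omega_t-\omega_{t-1})^2\leqslant C\log n$. Since $S$ is a contraction for every realization of the knots,

$$
\|Sy-\tilde f\|_n\leqslant\|y-y^*\|_n+\|Xa-\tilde f\|_n\leqslant6Mn^{-1/2}+C\Gamma(\log n)^{1/2}.
$$

Together with $\|\tilde f-f\|_n=O_p(\rho)$, this proves the theorem. □
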